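# Detection limits for testing a smooth decreasing density with $L_k$-distances to the concave majorant

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test a decreasing density on $[0,1]$, with $f$ and $-f'$ bounded away from zero and infinity and $f''$ bounded, against bounded densities whose distribution function lies at a given $L_r$-distance from its least concave majorant. The minimax separation rate is $n^{-4/5}$ for $1\le r<5/4$, $n^{-4/5}(\log n)^{2/5}$ for $r=5/4$, and $n^{-2/3-1/(6r)}$ for $5/4<r<\infty$. We also find the exact rate of the studentized $L_k$-test of Kulikov and Lopuhaä among local alternatives, whose distribution functions are within $O(n^{-2/3})$ of a null one and whose densities are within a factor two of the null density. There, for every $k\ge1$, the test is rate optimal if and only if $r\ge5/2$. For smaller $r$ its rate is $n^{-11/15}$.

## 1 Introduction

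A density on $[0,1]$ is non-increasing when its distribution function is concave. Many tests of monotonicity therefore compare the empirical distribution function $F_n$ with its least concave majorant $\hat F_n$. Kulikov and Lopuhaä (2004) considered three such tests. Two take their critical values from the uniform density, and do not see deviations from concavity of smaller order than $n^{-1/2}$ near a smooth strictly decreasing density. The third, based on a statistic $T_n$, uses a central limit theorem for $\int(\hat F_n-F_n)^kg$. It is calibrated only at smooth strictly decreasing densities, but it reacts to relative changes of order $n^{-1/6}$ in a distance of order $n^{-2/3}$. Its power was studied by simulation.

The limit theorem was published in Kulikov and Lopuhaä (2008). Versions for other models are due to Durot and Tocquet (2003) and Lopuhaä and Musta (2018), and Groeneboom and Jongbloed (2012, 2013) developed a related test for hazards. Fang (2019) and Beare (2021) study critical values that are valid at all non-increasing densities. Durot and Tocquet (2001) analyse the power of a goodness of fit test calibrated by the analogous limit theorem for isotonic regression. Separation rates for monotonicity were obtained by Dümbgen and Spokoiny (2001), Juditsky and Nemirovski (2002) and Akakpo, Balabdaoui and Durot (2014). In these three papers the null hypothesis contains the constant functions and the rates refer to smooth alternatives. We know of no earlier result on the separation rate of $T_n$, or on the best rate under the null hypothesis for which it was designed.

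In this paper we determine both. Section 2 gives a lower bound for all tests and a test that attains it. It also shows that no power of $n$ can be gained over $n^{-2/3}$ if the null hypothesis puts no uniform bound on the roughness of $f'$. In Section 3 we find the rate of $T_n$ among local alternatives. The main difficulty is that the first order effect of such an alternative on the mean of the statistic cancels. We bound the remainder from below by an inequality for Brownian motion with parabolic drift, in which the exponent $5/2$ appears whatever the value of $k$. A sequence of densities with narrow spikes shows that this exponent is sharp. The proofs are in Section 4.

## 2 Separation rates in $L_r$-distance

Let $\mathrm{CM}\,G$ be the least concave majorant of a function $G$ on its domain, and let $\mathrm DG=\mathrm{CM}\,G-G$. For a density $p$ on $[0,1]$ with distribution function $P$, and $1\le r<\infty$, put
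$$\Delta_r(p)=\Big(\int_0^1[\mathrm DP](t)^r\,dt\Big)^{1/r}.$$
Fix $M\ge2$. The null hypothesis $\mathcal F$ consists of the twice continuously differentiable densities on $[0,1]$ with
$$1/M\le f\le M,\qquad 1/M\le -f'\le M,\qquad |f''|\le M.$$
These are conditions (A1)–(A3) of Kulikov and Lopuhaä (2004), with uniform constants. The alternative $\mathcal A_r(\rho)$ consists of all densities $p\le2M$ with $\Delta_r(p)\ge\rho$. We call a sequence of densities $p_n$ *local at* $f_0\in\mathcal F$ if, for some $C$ and all large $n$,
$$f_0/2\le p_n\le2f_0,\qquad \sup|P_n-F_0|\le Cn^{-2/3}.$$

We first indicate where the rates come from. A bump in $P$ of width $b$ destroys concavity when its height is a large multiple of $b^2$. If a fraction $\pi$ of the cells of width $b\le n^{-1/3}$ carry such a bump, then $\Delta_r^r$ is of order $\pi b^{2r}$. The bumps are invisible when $\pi nb^{5/2}$ is small. The worst width is thus $n^{-2/5}$ for $r<5/4$ and $n^{-1/3}$ for $r>5/4$, and at $r=5/4$ all intermediate widths contribute. Define
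$$\rho_n(r)=\begin{cases}n^{-4/5},&1\le r<5/4,\\ n^{-4/5}(\log n)^{2/5},&r=5/4,\\ n^{-2/3-1/(6r)},&r>5/4.\end{cases}$$
A test $\phi_n$ is a function of a sample of size $n$ with values in $[0,1]$.

**Theorem 2.1** *Let $1\le r<\infty$.*

1. *Let $f_0\in\mathcal F$ and $\epsilon_n\to0$. For any tests $\phi_n$ there is a sequence $p_n$, local at $f_0$, with $\Delta_r(p_n)\ge\epsilon_n\rho_n(r)$ for large $n$ and $E_{p_n}\phi_n\le E_{f_0}\phi_n+o(1)$.*
2. *Let $\gamma_n\to\infty$. There are tests $\phi_n$ with $\sup_{f\in\mathcal F}E_f\phi_n\to0$ and $\inf_{p\in\mathcal A_r(\gamma_n\rho_n(r))}E_p\phi_n\to1$.*

So the rate is the same whether $f_0$ is known or unknown, and whether the alternatives are local or not. The uniform smoothness of the null hypothesis does matter.

**Theorem 2.2** *Let $f_0\in\mathcal F$, $\epsilon>0$ and $0<\eta\le1/(2M)$. Let $\mathcal N$ be the set of twice continuously differentiable densities with $\sup|f'-f_0'|\le\eta$. For any tests $\phi_n$ there is a sequence $p_n$, local at $f_0$, with $\Delta_1(p_n)\ge n^{-2/3-\epsilon}$ for large $n$ and*
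$$E_{p_n}\phi_n\le\sup_{f\in\mathcal N}E_f\phi_n+o(1).$$

The first lower bound uses Ingster's method of sparse random signs (see Ingster and Suslina (2003)). The second is an application of moment matching, which was used for monotonicity by Juditsky and Nemirovski (2002) and Cheng, Kane and Zheng (2023).

## 3 Power of the studentized statistic

Let $W$ be standard two-sided Brownian motion, $\zeta=\mathrm D(W(x)-x^2)$ and $A_n=n^{2/3}\mathrm DF_n$. Fix $k\ge1$ and $f_0\in\mathcal F$, and put $g=|f_0'|^{(k+1)/3}$. Theorem 2.1 of Kulikov and Lopuhaä (2004) implies that, under $f_0$, we have $\int A_n^m=O_p(1)$ for every $m\ge1$ and
$$n^{1/6}\Big(\int_0^1A_n^kg-\mu\Big)\to N(0,\sigma^2)\quad\text{in distribution},\tag{3.1}$$
where
$$\mu=2^{k/3}E\zeta(0)^k\int_0^1f_0^{2k/3}|f_0'|^{1/3},\qquad \sigma^2=2^{(2k+5)/3}\int_0^1f_0^{(4k+1)/3}\int_0^\infty\operatorname{cov}(\zeta(0)^k,\zeta(s)^k)\,ds.$$
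Substituting estimators $\tilde f_n,\tilde f_n'$ for $f_0,f_0'$ gives $\tilde g_n,\tilde\mu_n,\tilde\sigma_n$ and their statistic
$$T_n=\frac{n^{1/6}}{\tilde\sigma_n}\Big(\int_0^1A_n^k\tilde g_n-\tilde\mu_n\Big).$$
This definition presupposes $\sigma>0$. The test rejects when $T_n$ exceeds the normal quantile $z_{1-\alpha}$. We use the condition of their Theorem 3.3, with $q=2$:

- (E) for $i=0,1$, both $\sup|\tilde f_n^{(i)}|$ and $1/\inf|\tilde f_n^{(i)}|$ are $O_p(1)$, and $\int_0^1(\tilde f_n^{(i)}-f_0^{(i)})^2=o_p(n^{-1/3})$.

Boundary corrected kernel estimators with bandwidth of order $n^{-1/5}$ satisfy (E) under $f_0$. They then satisfy it along every local sequence. Indeed, their scaled kernels have total variation $O(n^{2/5})$, so under the coupling of Lemma 4.5 they change uniformly by $O_p(n^{-4/15})$.

After rescaling, a local alternative adds a bounded function $G$ to the process $Z(x)=W(x)-\kappa x^2$. Let $\tau_-<0<\tau_+$ be the points closest to zero at which $Z$ touches $\mathrm{CM}\,Z$. Define
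$$R=[\mathrm{CM}(Z+G)](0)-[\mathrm{CM}\,Z](0)-\frac{\tau_+G(\tau_-)-\tau_-G(\tau_+)}{\tau_+-\tau_-}.\tag{3.2}$$
The chord of $Z+G$ over $[\tau_-,\tau_+]$ shows that $R\ge0$. The power of the test comes from this remainder.

**Proposition 3.1** *Let $0<\kappa_0\le\kappa\le\kappa_1$, let $G$ be continuous on $\mathbb R$ with $|G|\le K$, and let $e=\mathrm D(G(x)-\kappa_0x^2)$. There are $c,L>0$, depending only on $k,K,\kappa_0,\kappa_1$, such that*
$$E\big\{[\mathrm{CM}\,Z](0)^{k-1}R\big\}\ge c\int_L^{L+1}e(y)^{5/2}\,dy.$$

To understand the exponent, take narrow spikes of height $\delta$ at spacing of order $\delta^{1/2}$. They make $e$ of order $\delta$ nearly everywhere. Each reaches the concave majorant with probability of order $\delta^2$, and then lifts it by at most $\delta$. The effect per unit length is of order $\delta^{5/2}$.

**Theorem 3.1** *Let $k\ge1$ and $f_0\in\mathcal F$, and suppose that (E) holds along every sequence local at $f_0$.*

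1. *If $p_n$ is local at $f_0$ and $n^{11/15}\Delta_{5/2}(p_n)\to\infty$, then $T_n\to\infty$ in probability under $p_n$.*
2. *If $\epsilon_n\to0$, there is a sequence $p_n$, local at $f_0$, with $\Delta_1(p_n)\ge\epsilon_nn^{-11/15}$ for large $n$, under which $T_n\to N(0,1)$ in distribution.*

**Corollary 3.1** *Under the same conditions, let $1\le r<\infty$ and*
$$\rho_n^*(r)=n^{-2/3-1/(6\max(r,5/2))}.$$
*The power of the test tends to one along every local sequence with $\Delta_r(p_n)/\rho_n^*(r)\to\infty$. For any $\epsilon_n\to0$, it is at most $\alpha+o(1)$ along some local sequence with $\Delta_r(p_n)\ge\epsilon_n\rho_n^*(r)$. Hence, among local alternatives, the test attains the rate $\rho_n(r)$ if and only if $r\ge5/2$.*

**Remark 3.1** Theorem 2.2 with $\epsilon<1/15$ and Theorem 3.1 give $\sup_{f\in\mathcal N}\Pr_f(T_n>z_{1-\alpha})\to1$. Kulikov and Lopuhaä noted that the test exceeds its level at nearly flat densities. In fact its size tends to one even among densities that satisfy (A1)–(A3) and have derivative uniformly close to $f_0'$. We make no claim about the power of $T_n$ along sequences that are not local.

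## 4 Proofs

Write $h=n^{-1/3}$ and $\ell=\log n$. Positive constants $c,C$ may change from line to line and do not depend on $n$, which is taken to be large. We often use that, at interior points,
$$[\mathrm{CM}\,G](t)=\inf_\lambda\sup_x\{G(x)-\lambda(x-t)\}.\tag{4.1}$$

In the proof of Theorem 2.1, $b$ runs over powers of two. Let $b_0$ be the smallest such number above $n^{-2/5}$ and $b_1$ the largest below $h$. Put
$$v_n=\frac1n\Big(\sum_{b_0\le b\le b_1}b^{4r-5}\Big)^{1/2}.$$
Then $v_n$ is of exact order $\rho_n(r)^r$. Moreover $v_n\ge cb_0^{2r}$ and $v_n\ge ch^{2r+1/2}$.

**Proof of Theorem 2.1, part 1:** For a dyadic interval $I$ let $\Lambda_I(u)=\operatorname{dist}(u,I^c)$. The derivatives $\Lambda_I'$ are orthogonal Haar functions. With $K=12+3M^3$, define
$$P_\omega=F_0+K\sum_{b_0\le|I|\le b_1}\omega_I|I|\,\Lambda_I\circ F_0,\qquad\omega_I\in\{-1,0,1\}.$$
Since $|p_\omega/f_0-1|\le2Kh$ and $|P_\omega-F_0|\le Kh^2$, any choice of the $\omega$'s gives a local sequence.

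Suppose that $\omega_I=-1$ and $|I|=b$. On $F_0^{-1}(I)$, the sum of $F_0$ and the coarser terms is an affine function of $F_0$ with slope in $[0,2]$. It exceeds its chord by at most $M^3b^2/4$. The finer terms vanish at the endpoints and sum to at most $Kb^2/6$. So, on the preimage of the middle half of $I$,
$$\mathrm DP_\omega\ge Kb^2/4-Kb^2/6-M^3b^2/4=b^2.$$
The intervals whose middle halves contain a given point have distinct lengths. The sum of their $|I|^{2r}$ is therefore at most twice the largest term. Hence
$$\Delta_r(p_\omega)^r\ge cY,\qquad Y=\sum_{\omega_I=-1}|I|^{2r+1}.$$

Let $\eta_n\to0$ with $\eta_n\ge1/\ell$ and $\epsilon_n^r=o(\eta_n)$. Choose the $\omega_I$ independent and symmetric, and nonzero with probability
$$\pi_b=\eta_n\,b^{2r-5}/(n^2v_n)\le\eta_n/(nb^{5/2})\le\eta_n,\qquad b=|I|.$$
Then $EY=\eta_nv_n/2$ and $\operatorname{var}Y\le h^{2r+1}EY=o((EY)^2)$. Thus $\Delta_r(p_\omega)\ge\epsilon_n\rho_n(r)$ with probability tending to one.

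Let $\mathcal L$ be the likelihood ratio of the mixture with respect to $f_0$, and let $\omega'$ be an independent copy of $\omega$. By orthogonality, and since $nb^3\le1$,
$$E_{f_0}\mathcal L^2=E\Big(1+K^2\sum_I\omega_I\omega_I'|I|^3\Big)^n\le\prod_I\Big\{1+\pi_{|I|}^2\big(\cosh(nK^2|I|^3)-1\big)\Big\}\le\exp\Big(C\sum_b\pi_b^2n^2b^5\Big)=e^{C\eta_n^2}.$$
The average of $E_{p_\omega}\phi_n$ is therefore $E_{f_0}\phi_n+o(1)$, and some $\omega$ has both required properties. ∎

For the upper bound, let $\beta$ be a power of two within a factor two of $n^{-2/9}$. Consider the overlapping blocks $B=[i\beta/2,i\beta/2+\beta]\subset[0,1]$. On $B$, let $\Pi_Bp$ be $p$ minus the affine function that has the same integrals as $p$ over both halves of $B$. By scaling, the norms of $\Pi_B$ on $L_2(B)$ and $L_\infty(B)$ are absolute constants.

For dyadic $I\subset B$ with $b_0^2\le|I|\le b_1$, put $\theta_{B,I}=\int_I\Pi_Bp$. With $\bar m=\lceil r\rceil+1$, define
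$$w_1(b)=b^{-1/4}\big\{(b\vee b_0)^{2r-11/4}+b_1^{2r-11/4}\big\},\qquad w_{\bar m}(b)=b_1^{2r+1-4\bar m}(b_1/b)^{\bar m/4},$$
$$S_m=\sum_{B,I}w_m(|I|)\,\theta_{B,I}^{2m},\qquad m\in\{1,\bar m\}.$$
Summing geometric series gives, for both values of $m$,
$$\sum_{b_0^2\le b\le b_1}w_m(b)^2b^{2m-1}\le Cn^{2m}v_n^2.\tag{4.2}$$

**Lemma 4.1** *If $p\le2M$ and $\sup|P-F_0|\le3n^{-1/2}\ell$ for some $f_0\in\mathcal F$, then $\Delta_r(p)^r\le C(v_n+S_1+S_{\bar m})$.*

**Proof:** Fix $t$ with $[\mathrm DP](t)>0$, and a block $B$ that contains all points of $[0,1]$ within $\beta/4$ of $t$. Consider the quadratic that interpolates $P$ at the ends and the midpoint of $B$. Its derivative is $p-\Pi_Bp$. Since $n^{-1/2}\ell=o(\beta^2)$, its second derivative is at most $-1/(2M)$, and its slope at $t$ is $\lambda=f_0(t)+o(\beta)$. For $|x-t|>\beta/4$,
$$P(x)-P(t)-\lambda(x-t)\le-(x-t)^2/(2M)+o(\beta)|x-t|+o(\beta^2)<0.$$
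By (4.1) there is therefore an interval $J\subset B$, with endpoint $t$, such that
$$[\mathrm DP](t)+|J|^2/(4M)\le y^2,\qquad\text{where }y=\Big|\int_J\Pi_Bp\Big|^{1/2}.$$

Suppose that $y\ge C_1b_0$, with $C_1$ large, and put $y_*=y\wedge b_1$. Decompose $J$ into maximal dyadic intervals with lengths in $[b_0^2,b_1]$. The rest of $J$ has length at most $2b_0^2$ and contributes at most $y^2/2$ to the integral. The pieces have lengths at most $Cy_*$, and there are at most $Cy/y_*$ of each length. So some piece $I$ satisfies
$$|\theta_{B,I}|\ge c\,y\,y_*(|I|/y_*)^{1/8}.$$
If $y\le b_1$, then $c(|I|\vee b_0)\le y\le b_1$ gives $w_1(|I|)\theta_{B,I}^2\ge cy^{2r+1}$. If $y>b_1$, then $2\bar m\ge2r+1$ gives $w_{\bar m}(|I|)\theta_{B,I}^{2\bar m}\ge cy^{2r+1}$.

Define $y_{B,I}^{2r+1}=w_1(|I|)\theta_{B,I}^2+w_{\bar m}(|I|)\theta_{B,I}^{2\bar m}$, and let $t_I$ be the midpoint of $I$. We have shown that, for every $t$,
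$$[\mathrm DP](t)^r\le Cb_0^{2r}+C\sum_{B,I}y_{B,I}^{2r}\,1\{|t-t_I|\le Cy_{B,I}\}.$$
Integration proves the lemma. ∎

**Lemma 4.2** *For $m\in\{1,\bar m\}$ there is an unbiased estimator $\hat S_m$ of $S_m$ such that, for all $p\le2M$,*
$$(\operatorname{var}\hat S_m)^{1/2}\le C\sum_{j=1}^{2m}v_n^{j/(2m)}S_m^{1-j/(2m)}.$$

**Proof:** Write $w=w_m$. Take the $U$-statistic with kernel $\sum_{B,I}w(|I|)(\Pi_B^*1_I)^{\otimes2m}$, where $\Pi_B^*$ is the adjoint and functions on $B$ are extended by zero. Almost every point lies in at most two blocks, and $p$ and $\Pi_B^*$ are bounded. The variance formula of Hoeffding (1948) therefore gives
$$\operatorname{var}\hat S_m\le C\sum_{j=1}^{2m}n^{-j}N_j^2,\qquad N_j^2=\sum_B\Big\|\sum_Iw(|I|)\theta_{B,I}^{2m-j}1_I^{\otimes j}\Big\|_2^2.$$
For $j=2m$, the inequality $2xy\le x^2+y^2$ and (4.2) give
$$N_{2m}^2\le2\sum_{b,b'}w(b)w(b')(bb')^{m-1/2}\Big(\frac{b\wedge b'}{b\vee b'}\Big)^{m-1/2}\le Cn^{2m}v_n^2.$$
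For $j<2m$ put $a=j/(2m)$. At most $2/b$ pairs $(B,I)$ have $|I|=b$. By the triangle inequality and Hölder's inequality,
$$n^{-j/2}N_j\le\sum_bw(b)\Big(\frac bn\Big)^{j/2}\Big(\sum_{B,\,|I|=b}\theta_{B,I}^{4m-2j}\Big)^{1/2}\le C\sum_b\big(n^{-m}w(b)b^m\big)^a\,b^{-(a-1/2)_+}S_m^{1-a}.$$
By (4.2), this is at most $Cv_n^aS_m^{1-a}\sum_bb^{\min(a,1-a)/2}$, and the last sum is bounded. ∎

**Proof of Theorem 2.1, part 2:** Reject when
$$\inf_{f_0\in\mathcal F}\sup|F_n-F_0|>n^{-1/2}\ell\qquad\text{or}\qquad\max(\hat S_1,\hat S_{\bar m})>\gamma_n^{1/2}v_n.$$
For $p\in\mathcal F$ the first event has vanishing probability, and $|\theta_{B,I}|\le C|I|\beta^2$. The Cauchy–Schwarz inequality and (4.2) give
$$S_m\le C\beta^{4m}b_1^{m-1/2}n^mv_n\le Cn^{1/6-2m/9}v_n=o(v_n).$$
By Lemma 4.2 the second event has vanishing probability too.

Let $p\in\mathcal A_r(\gamma_n\rho_n(r))$. If the hypothesis of Lemma 4.1 fails, the first event has probability tending to one. Otherwise $S_m\ge c\gamma_nv_n$ for one of the two values of $m$, and then $\hat S_m/S_m\to1$ in probability by Lemma 4.2. All these bounds are uniform in $p$. ∎

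**Proof of Theorem 2.2:** Let $b=n^{-(1+\epsilon)/3}$. Take a smooth $\psi$, supported in $(0,1)$ and equal to one on $[1/3,2/3]$. Put
$$P_\theta(t)=F_0(t)-b^2\sum_{0\le i<\lfloor1/b\rfloor}\theta_i\psi(t/b-i).$$
Bounded $\theta_i$ give local sequences. Let $\pi_0$ be uniform on an interval around zero so short that $p_\theta\in\mathcal N$ when all $\theta_i$ lie in it.

Fix an integer $m$, and a polynomial $\chi$ with $\int\theta^j\chi\,d\pi_0=M^j$ for $0\le j\le m$. For small $c$, the measure $\pi_1=(1-c\chi)\pi_0+c\delta_M$ is a probability measure with the same first $m$ moments as $\pi_0$. A cell with $\theta_i=M$ has $\mathrm DP_\theta\ge7Mb^2/8$ on its middle third. So independent $\theta_i$ drawn from $\pi_1$ give $\Delta_1(p_\theta)\ge cb^2\ge n^{-2/3-\epsilon}$ with probability tending to one.

The law of the cell counts does not depend on $\theta$, and with probability tending to one all counts are at most $2Mnb$. Given such counts, the cells are independent under either mixture. The likelihood ratio in cell $i$, with respect to $f_0$, has the form
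$$\prod_l(1+\theta_iz_l)=\sum_j\theta_i^je_j,$$
where the $z_l$ are independent, centered and bounded by $Cb$. Hence $Ee_j^2\le(Cnb^3)^j=(Cn^{-\epsilon})^j$. The terms with $j\le m$ agree under the two priors. The total variation distance between the mixtures is thus $O(b^{-1}n^{-\epsilon(m+1)/2})+o(1)$, which tends to zero for large $m$. The theorem follows by selecting $\theta$ as before. ∎

We turn to Proposition 3.1, for which we need to know how often two separate local maxima have nearly the same height. Let $d_0$ be the positive root of $\kappa_0d^2=2K+Kd$, and put
$$\bar w=\max(K^2,16d_0),\qquad L=2+5\bar w+d_0.$$
For $a\in[0,1]$ define
$$Y(x)=Z(x)-Z(1)-a(x-1),\quad x\ge1,\qquad\mathcal E=\{1\le\max Y\le2+2\sqrt{\bar w}\}.$$
Constants below are uniform in $a$ and $\kappa$.

**Lemma 4.3** *Let $0<w\le\bar w$ and $L-d_0\le z\le L+1+d_0+\bar w$. Let $(t_1,m_1)$ and $(t_2,m_2)$ be the location and value of the maximum of $Y-Y(z)$ on $[1,z]$ and on $[z,\infty)$. On the set where $z-t_1,\ t_2-z\in[w/5,5w]$ and $m_1,m_2\in[\sqrt w,3\sqrt w]$, the measure $\Pr\{(t_1,m_1,t_2,m_2)\in\cdot\,,\ \mathcal E\}$ is at least $cw^{-2}$ times Lebesgue measure.*

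**Proof:** Put $T=z-1$. For standard Brownian motion on $[0,T]$, let $t$ be the location of the maximum, $m$ its value, and $d$ its excess over the final value. Their joint density is
$$\frac{md}{\pi\,t^{3/2}(T-t)^{3/2}}\exp\Big(-\frac{m^2}{2t}-\frac{d^2}{2(T-t)}\Big)$$
(Karatzas and Shreve (1991), Section 2.8). This is at least $c/w$ for $t\in[w/5,5w]$, $m\in[\sqrt w,3\sqrt w]$ and $d\in[1,2]$.

Given $(t,m,d)$, the distance below the maximum consists of two three-dimensional Bessel bridges, from $0$ to $m$ and from $0$ to $d$ (Denisov (1984), Imhof (1984)). So with conditional probability at least $1/2$ the path is bounded by a constant. Integration by parts shows that the Cameron–Martin density of a quadratic drift is bounded below on such paths. The bound $c/w$ therefore holds for each of the independent processes $Y(z\pm\cdot)-Y(z)$ on $[0,T]$.

Independently of these, $Y$ stays below $Y(z+T)+1$ after $z+T$ with probability at least $c$. On these events the maximum over $[z,\infty)$ is attained before $z+T$. Also $\mathcal E$ holds, because $Y(1)=0$. ∎

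**Proof of Proposition 3.1:** We first parametrize the segment of the majorant over zero by its slope, in the spirit of Groeneboom (1989). Let
$$M_+(a)=\max Y,\qquad M_-(a)=\max_{x\le-1}\{Z(x)-Z(-1)-a(x+1)\},$$
with maximizers $t_+$ and $t_-$. These depend only on the increments of $W$ outside $[-1,1]$. The two pieces of $Z$ have a common supporting line of slope $a$ when $Z(1)-Z(-1)$ equals
$$N(a)=2a+M_-(a)-M_+(a).$$
The function $N$ is locally Lipschitz, with derivative at least $2$.

Let $\mathcal E'$ be the event that $M_-(a)\in[1,2]$, that $t_-\ge-2$, and that $Z$ exceeds its chord over $[-1,1]$ by at most $1/2$. It is independent of $Y$ and of $Z(1)-Z(-1)$, and it has probability at least $c$. Suppose that $\mathcal E\cap\mathcal E'$ holds and $Z(1)-Z(-1)=N(a)$. Then $N(a)$ is bounded, $\tau_\pm=t_\pm$, and $[\mathrm{CM}\,Z](0)\ge1/2$. Put
$$H(x)=\frac{G(x)-G(t_-)}{x-t_-},\quad x\ge1,$$
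so that $|H|\le K$. The chord of $Z+G$ over $[t_-,x]$ takes at zero the value
$$(Z+G)(t_-)+|t_-|\Big\{a+H(x)-\frac{Y(t_+)-Y(x)}{x-t_-}\Big\}.$$
Comparing with $x=t_+$, and using $|t_-|\ge1$ and $x-t_-\ge1$, we obtain
$$R\ge R^*:=\max(Y+H)-(Y+H)(t_+).$$
Now substitute $N(a)$ for the normal variable $Z(1)-Z(-1)$ in the expectation. This gives
$$E\big\{[\mathrm{CM}\,Z](0)^{k-1}R\big\}\ge c\int_0^1E[R^*;\mathcal E\cap\mathcal E']\,da.$$
Fix $a$ and $t_-\in[-2,-1]$, and define the finite measure $\Gamma(A)=E[R^*;\,t_+\in A,\ \mathcal E]$. It remains to prove
$$\Gamma(\mathbb R)\ge c\int_L^{L+1}e^{5/2}.\tag{4.3}$$

Take $z,w$ as in Lemma 4.3. Let $A,A'$ be Borel sets on opposite sides of $z$, at distances from $z$ in $[w/5,5w]$. For $0<\epsilon\le\sqrt w$ we have
$$\inf_{A'}H-\sup_AH\ge2\epsilon\quad\Longrightarrow\quad\Gamma(A)\ge c\,\epsilon^2|A||A'|w^{-3/2},\tag{4.4}$$
$$H(z)-\sup_AH\ge4\sqrt w\quad\Longrightarrow\quad\Gamma(A)\ge c\sqrt w\,|A|.\tag{4.5}$$
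For both, require the maximum on the side of $A$ to be located in $A$, with value $m\in[2\sqrt w,3\sqrt w]$. For (4.4), require the other to be located in $A'$, with value in $(m-\epsilon,m)$, so that $R^*\ge\epsilon$. For (4.5), require the other to have value in $[\sqrt w,2\sqrt w)$, so that $R^*\ge\sqrt w$. Lemma 4.3 bounds the probabilities.

Fix $y\in[L,L+1]$ with $e(y)>0$. By (4.1) there is an $x$ with
$$G(x)-G(y)-H(y)(x-y)\ge e(y)+\kappa_0(x-y)^2.$$
This forces $|x-y|\le d_0$. The left side equals $(x-t_-)\delta$, where $\delta=H(x)-H(y)\le2K$. Hence
$$e(y)\le C\delta,\qquad|x-y|\le C\sqrt\delta.$$
Put
$$\epsilon_j=2^{-j/2}\delta/20,\qquad w_j=4^j\epsilon_0^2,\qquad I_j=[x+w_j,x+2w_j],$$
and let $H_j$ be a median of $H$ on $I_j$. Let $J\ge0$ be the first index with $w_J\ge4|x-y|$. Then $w_J\le\bar w$ and $w_J\le C\sqrt\delta$.

If $H(x)-H_0\ge4\epsilon_0$, apply (4.5) with $z=x$, $w=w_0$ and $A=I_0\cap\{H\le H_0\}$. If $H_j-H_{j+1}\ge2\epsilon_j$ for some $j<J$, apply (4.4) with $z=x+3w_j$, $w=w_j$, $A=I_{j+1}\cap\{H\le H_{j+1}\}$ and $A'=I_j\cap\{H\ge H_j\}$. Since $\epsilon_j^2\sqrt{w_j}=\epsilon_0^3$, either case gives
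$$\Gamma\big([y-C\sqrt\delta,\,y+C\sqrt\delta]\big)\ge c\delta^3.\tag{4.6}$$

In the remaining case $H_J\ge H(x)-11\epsilon_0=H(y)+9\epsilon_0$. Apply (4.4) with $z=x+w_J/2$, $w=w_J$, $\epsilon=\epsilon_0$, $A'=I_J\cap\{H\ge H_J\}$, and $A$ a short interval around $y$. As $H$ is continuous and $w_J$ and $\delta$ are bounded,
$$\liminf_{u\downarrow0}\frac{\Gamma([y-u,y+u])}{2u}\ge c\delta^2\ge c\,e(y)^{5/2}.\tag{4.7}$$

By Lebesgue's differentiation theorem, the points that satisfy (4.7) contribute at most $C\Gamma(\mathbb R)$ to $\int e^{5/2}$. For the other points, Vitali's lemma selects disjoint intervals from those in (4.6), with parameters $\delta_i$, such that each interval meets a selected one of at least half its length. Each such point then lies within $C\sqrt{\delta_i}$ of the center of a selected interval for which $e(y)\le C\delta_i$. These points contribute at most $C\sum\delta_i^3\le C\Gamma(\mathbb R)$. This proves (4.3). ∎

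We also need a localization bound. Let $\Theta=1+\sup_x|W(x)|/(1+|x|)$, which has Gaussian tails. Let $G$ be continuous with $|G|\le K$. Suppose that a supporting line of $\mathrm{CM}(Z+G)$ at zero has slope $\lambda$ and touches $Z+G$ at $x$. Then
$$|[\mathrm{CM}(Z+G)](0)|\le C\Theta^2,\qquad|\lambda|\le C\Theta,\qquad|x|\le C\Theta.\tag{4.8}$$
The first bound follows from $\sup Z\le C\Theta^2$, the second by evaluating the line at $\pm\Theta$, and the third from $\kappa x^2\le C\Theta^2+C\Theta|x|$.

**Lemma 4.4** *For $m\ge0$ we have $E[\Theta^m;\,[\mathrm DZ](x)\le\epsilon]\le C\epsilon^2$, uniformly in $x\in\mathbb R$, $0<\epsilon<1$ and $\kappa\in[\kappa_0,\kappa_1]$.*

**Proof:** Let $\|\cdot\|$ be the supremum norm on $[0,1]$. We first show that
$$\psi(a):=E\big[(1+\|W\|)^m;\ W(v)\le\epsilon+av\text{ on }[0,1]\big]\le C\epsilon\exp(C|a|-ca_-^2).\tag{4.9}$$
Let $S$ be the exit time of $X(v)=\epsilon+av-W(v)$ from $(0,1)$. With $\theta=2|a|+2$, the function $u(x)=1-e^{-\theta x}$ satisfies $u''/2+au'\le-\theta e^{-\theta}$ on $[0,1]$. Optional stopping gives
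$$u(1)\Pr(X(S)=1)+\theta e^{-\theta}ES\le\theta\epsilon.$$
Hence $\Pr(X(S\wedge\frac12)>0)\le C\epsilon e^{C|a|}$. Up to time $S\wedge\frac12$ we have $|W|\le1+|a|$. If $X$ is to stay nonnegative, the increment of $W$ over the next half unit of time must be at most $1+a/2$. The strong Markov property gives (4.9).

Put $W_\pm(v)=W(x\pm v)-W(x)$. If $[\mathrm DZ](x)\le\epsilon$, there is a $\lambda$ with $W_\pm(v)\le\epsilon+(\kappa\pm\lambda)v$ on $[0,1]$. Moreover $\Theta\le\Theta'+2\|W_+\|+2\|W_-\|$, where $\Theta'$ is computed after setting the increments over $[x-1,x+1]$ to zero. The variable $\Theta'$ is independent of those increments and has uniformly bounded moments. Splitting according to the integer part $j$ of $\lambda$, we bound the expectation by
$$C\sum_{j\in\mathbb Z}\psi(\kappa+j+1)\,\psi(\kappa-j)\le C\epsilon^2.\qquad∎$$

Now let $p_n$ be local at $f_0$. Let $Q$ and $Q_0$ be the inverses of $P_n$ and $F_0$. Let $U_n$ be the empirical distribution function of a uniform sample, and couple the two models by $F_n=U_n\circ P_n$ and $F_n^0=U_n\circ F_0$. Write $A_n^0=n^{2/3}\mathrm DF_n^0$. By Komlós, Major and Tusnády (1975), we may assume that, with probability tending to one,
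$$U_n(u)=(1-h^{3/2}\xi)u+h^2W(u/h)+O(h^3\ell)\quad\text{uniformly on }[0,1],\tag{4.10}$$
where $\xi$ is standard normal. Put $q=Q_0'$ and
$$\kappa=\frac{q'}{2q}=\frac{|f_0'|}{2f_0^2}\circ Q_0.$$
This function is Lipschitz, with values in some $[\kappa_0,\kappa_1]\subset(0,\infty)$. For $0\le s\le1/h$ define
$$G(s)=\frac{Q_0(hs)-Q(hs)}{h^2q(hs)},\qquad G^*(s)=\frac{(P_n-F_0)(Q_0(hs))}{h^2},$$
and put $G=0$ elsewhere. Both functions are continuous and uniformly bounded. Finally, let
$$G_s(x)=G(s+x),\qquad Z_s(x)=W(s+x)-W(s)-\kappa(hs)x^2,\qquad\mathcal I=[\ell^2,1/h-\ell^2].$$

**Lemma 4.5** *With probability tending to one, $\sup|F_n-F_n^0|\le Ch^2$, $\sup A_n\le C\ell^2$, and, uniformly in $s\in\mathcal I$,*
$$A_n(Q_0(hs))=[\mathrm{CM}(Z_s+G_s)](0)-G^*(s)-\{W(s+hG^*(s))-W(s)\}+O(h\ell^6).\tag{4.11}$$
*Moreover, uniformly in $s\in\mathcal I$,*
$$h^{-2}[\mathrm DP_n](Q(hs))=[\mathrm D(G_s(x)-\kappa(hs)x^2)](0)+O(h\ell^6).\tag{4.12}$$

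**Proof:** We may assume (4.10) and $|\xi|\le\ell$. We may also assume that, for $0\le s\le1/h$, the increment $|W(s+x)-W(s)|$ is at most $\ell(1+|x|)$ for all $x$, and at most $1$ for $|x|\le Ch$.

Let $t=Q_0(hs)-h^2q(hs)y$, with $y$ bounded. By Taylor's formula,
$$\frac{Q(h(s+x))-t}{q(hs)}=hx+h^2\chi(x),\qquad\chi(x)=\kappa(hs)x^2-G_s(x)+y+O(h(1+|x|)^3),$$
and $\chi(x)\ge cx^2-C$ for all admissible $x$. In (4.1), write the slope as $(1-h^{3/2}\xi+h\lambda)/q(hs)$. This gives
$$\frac{\hat F_n(t)-U_n(hs)}{h^2}=\inf_\lambda\sup_x\big\{W(s+x)-W(s)-\lambda x-(1-h^{3/2}\xi+h\lambda)\chi(x)\big\}+O(h\ell).\tag{4.13}$$
The choice $\lambda=0$ bounds (4.13) by $C\ell^2$, for every $s$.

Let $s\in\mathcal I$ and $|\lambda|\le\ell^{3/2}$. The supremum in (4.13) and that of $Z_s(x)+G_s(x)-y-\lambda x$ are both attained in $|x|\le\ell^2$, so they differ by $O(h\ell^6)$. Both are convex in $\lambda$. They are $O(\ell^2)$ at $\lambda=0$, and at least $c\ell^3$ at $\lambda=\pm\ell^{3/2}$, as one sees by taking $x=-\lambda/(2\kappa(hs))$. So both infima are attained in this range, and (4.13) equals
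$$[\mathrm{CM}(Z_s+G_s)](0)-y+O(h\ell^6).$$
Take $y=0$ and apply (4.10) to $F_n(t)=U_n(hs+h^2G^*(s))$. This proves the first three assertions. For (4.12), repeat the argument with $U_n(u)=u$, $W=0$, $\xi=0$ and $y=G(s)$. ∎

**Proof of Theorem 3.1:** Lemma 4.5 gives $A_n\le A_n^0+C$ with probability tending to one, so $\int A_n^{2k}=O_p(1)$. By (E) and the mean value theorem, $\|\tilde g_n-g\|_2$, $\tilde\mu_n-\mu$ and $\tilde\sigma_n-\sigma$ are $o_p(h^{1/2})$. Hence
$$T_n=\frac{1+o_p(1)}{\sigma h^{1/2}}\Big(\int_0^1A_n^kg-\mu\Big)+o_p(1).\tag{4.14}$$
Let $w=(g\circ Q_0)q$, which is Lipschitz and bounded away from zero.

*Part 1.* Put $V(s)=[\mathrm{CM}(Z_s+G_s)](0)-G^*(s)$. The Brownian increment in (4.11) is $O(h^{1/2})$ in every $L_m$. So Lemma 4.5 and (4.8) give
$$\int_0^1A_n^kg=h\int_{\mathcal I}|V(s)|^kw(hs)\,ds+O_p(h^{1/2}).$$
By (4.8), computing the majorant on $[-d,d]$ changes $|V(s)|^k$ by $O(d^{-2})$ in $L_2$. For $d=|s-s'|/2$, the resulting variables at $s$ and $s'$ are independent. The covariances are therefore $O((1+|s-s'|)^{-2})$, and
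$$\int_0^1A_n^kg=h\int_{\mathcal I}E|V(s)|^k\,w(hs)\,ds+O_p(h^{1/2}).\tag{4.15}$$

Let $\zeta_s=[\mathrm{CM}\,Z_s](0)$. Let $R_s$ and $\bar G_s$ be the remainder and the fraction in (3.2), formed from $Z_s$ and $G_s$. By convexity,
$$|V(s)|^k\ge\zeta_s^k+k\zeta_s^{k-1}\big(\bar G_s-G^*(s)\big)+k\zeta_s^{k-1}R_s.\tag{4.16}$$
We insert the three terms into (4.15). With $\gamma=\kappa^{-2/3}$, the process $Z_s$ is distributed as $W(x)-x^2$ with time stretched by $\gamma(hs)$ and height by $\gamma(hs)^{1/2}$. The first term therefore contributes $\mu+O(h\ell^2)$.

For the second term, put $a=w\gamma^{(k-1)/2}$ and
$$J(x)=h\int_{\mathcal I}a(hs)\{G(s+\gamma(hs)x)-G^*(s)\}\,ds.$$
By the same scaling, its contribution is at most $kE[\zeta(0)^{k-1}(|J(\tau_-)|+|J(\tau_+)|)]$ in absolute value, where $\tau_\pm$ belong to $W(x)-x^2$. For $|x|\le c/h$, the map $s\mapsto s+\gamma(hs)x$ has derivative $1+O(h|x|)\ge1/2$. A change of variables gives
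$$J(x)=h\int_0^{1/h}a(hs)(G-G^*)(s)\,ds+O\big(h(\ell^2+|x|)\big).$$
For larger $|x|$ this is trivial. Let $\Phi$ be a primitive of $a/q$. By Fubini's theorem and Taylor's formula,
$$\int_0^1\Phi'\,(Q_0-Q)=\int_0^1\{\Phi(P_n)-\Phi(F_0)\}=\int_0^1\Phi'(F_0)(P_n-F_0)+O(h^4).$$
After division by $h^2$, this says that $h\int_0^{1/h}a(hs)(G-G^*)(s)\,ds=O(h^2)$. So the second term of (4.16) contributes $O(h\ell^2)$.

By Proposition 3.1, the third term contributes at least $ch\int_{\mathcal I}e^{5/2}-Ch$, where $e=\mathrm D(G(x)-\kappa_0x^2)$. Adding a concave function does not increase $\mathrm D$, so the right side of (4.12) is at most $e(s)+O(h\ell^6)$. Since $Q'$ is bounded and $\mathrm DP_n\le Ch^2$,
$$h^{-5}\Delta_{5/2}(p_n)^{5/2}\le Ch\int_{\mathcal I}e^{5/2}+O(h\ell^6).$$
Altogether,
$$h^{-1/2}\Big(\int_0^1A_n^kg-\mu\Big)\ge c\big(n^{11/15}\Delta_{5/2}(p_n)\big)^{5/2}-O_p(1),$$
and (4.14) proves part 1.

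*Part 2.* Put $\delta=\max(4\epsilon_nn^{-1/15},n^{-1/14})$ and $d=(\delta/\kappa_1)^{1/2}$. Let $G$ be the sum of triangular spikes of height $\delta$ and half-width $4h\delta$, centered at the multiples of $d$ in $[1,1/h-1]$. Define $p_n$ by
$$Q(u)=Q_0(u)-h^2q(u)G(u/h).$$
Since $|Q'/q-1|\le1/4+o(1)$, this is a local sequence.

Let $\mathcal I'$ be $\mathcal I$ with the supports of the spikes removed. Then $h|\mathcal I'|=1-O(h\ell^2)$, and $G=G^*=0$ on $\mathcal I'$. For $s\in\mathcal I'$, the chord between the two neighboring peaks shows that the main term in (4.12) is at least $\delta-\kappa_1d^2/4=3\delta/4$. Hence
$$\Delta_1(p_n)\ge h^2\delta/4\ge\epsilon_nn^{-11/15}.$$

Lemma 4.5, applied to $p_n$ and to $f_0$, gives
$$\int_0^1\{A_n^k-(A_n^0)^k\}g=h\int_{\mathcal I'}\{V(s)^k-\zeta_s^k\}w(hs)\,ds+o_p(h^{1/2}),\tag{4.17}$$
where $\zeta_s\le V(s)\le\zeta_s+\delta$. Fix $s\in\mathcal I'$. Let $x_i$ be the centers of the spikes of $G_s$, and let $\Theta$ be formed from $W(s+\cdot)-W(s)$.

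If $V(s)>\zeta_s$, the supporting line of $Z_s+G_s$ at zero has a contact point $x$ in some spike, say the $i$th. This line lies above $Z_s$, and at $x$ it is within $\delta$ of $Z_s$. By (4.8), $1+|x_i|\le C\Theta$ and
$$[\mathrm DZ_s](x_i)\le\delta+|W(s+x_i)-W(s+x)|+C\Theta h\delta.$$
The right side is at most $2\delta$, unless $\Theta>\ell$ or $W$ varies by more than $\delta/2$ over a spike within distance $C\ell$ of $s$. Since $\delta/h\ge n^{1/4}$, the probability of these exceptions is smaller than any power of $1/n$. So (4.8) and Lemma 4.4 give
$$E\{V(s)^k-\zeta_s^k\}\le C\delta\sum_i\frac{E[\Theta^{2k};\,[\mathrm DZ_s](x_i)\le2\delta]}{(1+|x_i|)^2}+O(h)\le C\delta^{5/2}+O(h)=o(h^{1/2}).$$
Thus (4.17) is $o_p(h^{1/2})$. Part 2 follows from (3.1) and (4.14). ∎

**Proof of Corollary 3.1:** For $r\le5/2$, use Theorem 3.1 and $\Delta_1\le\Delta_r\le\Delta_{5/2}$. For $r>5/2$, the bound $\mathrm DP_n\le Ch^2$ gives
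$$\big(\Delta_r(p_n)/\rho_n^*(r)\big)^r\le C\big(n^{11/15}\Delta_{5/2}(p_n)\big)^{5/2},$$
so part 1 of Theorem 3.1 applies. The converse follows from part 1 of Theorem 2.1, because the rejection probability under $f_0$ tends to $\alpha$. Finally, $\rho_n^*(r)=\rho_n(r)$ for $r\ge5/2$, and $\rho_n^*(r)/\rho_n(r)\to\infty$ otherwise. ∎
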